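# Side Information from a Correlated Source in Universal Compression: Finite Lengths, Growing Alphabets, and Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short packet is expensive to compress universally, and a stored string from a related source can lower the cost. Beirami and Fekri modeled the relation between the two sources with a hyperparameter $t$. For Jeffreys' prior on a fixed smooth $d$-parameter family, they found the redundancy $\frac d2\ln(1+n/m^\star)+o(1)$. Here $n$ is the packet length, $m$ is the length of the stored string, and $1/m^\star=1/m+2/t$.

We strengthen this theorem in three ways. For memoryless sources on $k\le m^\star$ letters with Jeffreys' prior, the error of the formula is at most an absolute constant times $k\sqrt{k/m^\star}\min\{1,n/m^\star\}$ for every $n$, and this order is attained as $t\to\infty$. For compact, uniformly regular families, the formula is asymptotically the maximum over all priors. For arbitrary stationary sources and priors, correlated side information is worth $\min\{m,t\}$ letters of the source itself, up to an explicit additive term that does not depend on $n$.

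## I. Introduction

Much of the content that crosses a network resembles content that has crossed it before [2]. A coder that treats each packet separately gains nothing from this. It must learn the source statistics anew, at a cost of about $\frac d2\ln n$ nats for $n$ letters and $d$ parameters [3], [4]. Stored traffic can pay part of this cost, even when it comes from a somewhat different source.

Beirami and Fekri [1] formalized this by making the two parameter vectors conditionally independent copies given a hidden string of length $t$. Their main result [1, Theorem 2] concerns a fixed smooth family with Jeffreys' prior, and a side information string of length $m$ known to the encoder and the decoder. It states that if $n,m,t\to\infty$, the average redundancy is $\widehat R+o(1)$, where

$$\widehat R\triangleq\frac d2\ln\Big(1+\frac n{m^\star}\Big),\qquad \frac1{m^\star}\triangleq\frac1m+\frac2t. \tag{1}$$

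This paper determines how accurate (1) is, and how far it depends on the prior and on smoothness. It proceeds as follows.

- Section II explains what (1) leaves open and reviews related work.
- Section III fixes the model and the notation.
- Section IV derives estimates for correlated memoryless sources, with constants that do not depend on the alphabet size.
- Section V contains the main results. Theorem 1 is a finite-length version of (1) for memoryless sources on at most $m^\star$ letters. Theorem 2 maximizes over all priors for compact, uniformly regular families. Theorem 3 gives two-sided bounds for arbitrary stationary sources.
- Section VI applies Theorem 1 to the side information gain.
- Section VII lists what remains open.

## II. Motivation

Consider a memoryless byte source, a 1 kB packet, and $m^\star=4$ MB. Then $\widehat R\approx0.03$ nats. An unspecified $o(1)$ error says nothing about so small a quantity, and it hides the dependence on the alphabet size. We therefore want an error bound that scales with $\widehat R$ and is uniform in the dimension.

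The prior raises a second question. Jeffreys' prior is adopted in [1] because it is asymptotically least favorable *without* side information [5]. With side information, the prior also determines the channel from the source to the stored string. The usual redundancy-capacity argument therefore does not show that (1) is the maximin value. Finally, the Gaussian approximation used in [1] does not apply to families that are not smooth.

Most earlier work treats identical sources, which is the limit $t\to\infty$. Krichevsky [7] analyzed add-constant rules for predicting one letter. Braess and Sauer [8] showed that the minimax risk of that problem is $(1+o(1))\frac{k-1}{2m}$ for a fixed alphabet size $k$. Bondaschi and Gastpar [9] study blocks from binary memoryless and Markov sources.

For distinct sources, Wu et al. [10] express the regret of transfer learning as a conditional mutual information. The closest work after [1] is by Reznik [11]. He discounts the training counts in the Krichevsky–Trofimov estimator [12], following the power prior of [13], and finds a harmonic law for the best discount. His analysis is asymptotic, concerns a given pair of interior sources, and optimizes within that family of codes. We use the same code in Theorem 1. What we add is an analysis that is uniform over alphabets and priors, and a converse for all codes.

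## III. Problem Setup

Let $\mathcal X$ be an alphabet of $k\ge2$ letters, let $\{\mu_\theta:\theta\in\Theta\}$ be a family of stationary sources on $\mathcal X$, and let $w$ be a prior on $\Theta$. Let $n,m,t$ be positive integers. Information is measured in nats.

Draw $\theta^{(1)}\sim w$, draw a hidden string $Z^t$ from $\mu_{\theta^{(1)}}$, and draw $\theta^{(2)}$ from the posterior given $Z^t$. The string $X^n$ to be coded comes from $\mu_{\theta^{(1)}}$, and the side information $Y^m$ comes from $\mu_{\theta^{(2)}}$. These variables form the Markov chain

$$X^n-\theta^{(1)}-Z^t-\theta^{(2)}-Y^m. \tag{2}$$

Exchanging $\theta^{(1)}$ and $\theta^{(2)}$ leaves the law of $(\theta^{(1)},Z^t,\theta^{(2)})$ unchanged. We call this standard property of posterior samples *symmetry*.

We consider strictly lossless prefix codes with $Y^m$ available at both ends, the strategy called UcompED in [1], and we ignore integer constraints. A code is then a function $Q\ge0$ with $\sum_{x^n}Q(x^n|y^m)\le1$. Define

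$$R_w\triangleq\min_Q E\ln\frac{\mu_{\theta^{(1)}}(X^n)}{Q(X^n|Y^m)}=I(X^n;\theta^{(1)}|Y^m),\qquad \underline R\triangleq\sup_wR_w .$$

Thus $\underline R$ is the average maximin redundancy. We write $R_J$ for the value at Jeffreys' prior $w_J$, which is the quantity evaluated in [1].

To compare with identical sources, let $V^s$ be a further independent string from $\mu_{\theta^{(1)}}$, and put

$$\rho(n,s)\triangleq I(X^n;\theta^{(1)}|V^s)=H(X^n|V^s)-H(X^n|\theta^{(1)}),\qquad\rho(n)\triangleq\rho(n,0).$$

The function $\rho(n,s)$ is nondecreasing in $n$ and nonincreasing in $s$.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $C_r$ depends only on $r$. Outside Section V-B, the constants in $O(\cdot)$ are absolute. We use the standard bounds for $B\sim\mathrm{Bin}(s,p)$ and $r\ge0$:

$$E|B-sp|^r\le C_r(1+sp)^{r/2},\qquad |E(B-sp)^3|\le sp. \tag{3}$$

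## IV. Implications of the Correlation Model

In this section the sources are memoryless and $\Theta$ is the whole probability simplex, so $w_J$ is the Dirichlet$(\frac12,\dots,\frac12)$ law. Fix a letter $i$. Let $p=\theta^{(1)}_i$ and $p'=\theta_i^{(2)}$, and let $z$ be the number of occurrences of $i$ in $Z^t$. Put

$$h\triangleq\sqrt{tp'}-\sqrt{tp},\qquad\beta(s)\triangleq E\frac1{1+sp}.$$

The function $\beta$ measures how much mass the prior puts near the boundary. For $K\ge1$, let $\mathcal W_K$ be the set of priors such that

$$w(\theta_i\le x)\le K\sqrt{kx}\quad\text{for all }i\text{ and all }x>0 .$$

These priors need not have densities.

**Lemma 1.** If $w\in\mathcal W_K$, then $\beta(s)\le2K\sqrt{k/s}$. Jeffreys' prior belongs to $\mathcal W_1$.

*Proof.* We have

$$\beta(s)=\int_0^\infty\frac{P(p\le y/s)}{(1+y)^2}\,dy\le K\sqrt{\frac ks}\int_0^\infty\frac{\sqrt y\,dy}{(1+y)^2}=\frac\pi2K\sqrt{\frac ks}.$$

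Under $w_J$, $p$ has the law of $u_i^2$, where $u$ is uniform on the unit sphere of $\mathbb R^k$. For $k\ge3$ the density of $u_i$ is at most $\sqrt{k/(2\pi)}$. For $k=2$ and $x\le1$, we have $P(p\le x)=\frac2\pi\arcsin\sqrt x\le\sqrt x$. ∎

**Lemma 2.** For every prior, every $r\ge0$ and every $0\le s\le t$,

$$E\frac{|h|^r}{1+sp}\le C_r\beta(s), \tag{4}$$

$$Eh^2\le\tfrac12E(1-p)+C\beta(t). \tag{5}$$

For Jeffreys' prior and $t\ge k$,

$$Eh^2=\tfrac12E(1-p)+O\big(\sqrt{k/t}\big). \tag{6}$$

*Proof.* Let $a=\sqrt{tp}-\sqrt z$ and $a'=\sqrt{tp'}-\sqrt z$. They are i.i.d. given $Z^t$, and $h=a'-a$. Since $a^2\le\min\{|z-tp|,(z-tp)^2/(tp)\}$, (3) gives $E[|a|^r\,|\,\theta^{(1)}]\le C_r$.

For $s\le t$, each of $1+sp$ and $1+sz/t$ is at most $2(1+a^2)$ times the other. Using this comparison, then symmetry, and then the comparison again, we get

$$E\frac{|h|^r}{1+sp}\le 2E\frac{(1+a^2)|a'-a|^r}{1+sz/t}\le C_rE\frac{1+|a|^{r+2}}{1+sz/t}\le C_rE\frac{1+|a|^{r+4}}{1+sp}\le C_r\beta(s).$$

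Next, uniformly in $x\ge0$,

$$(1-\sqrt x)^2=\tfrac14(x-1)^2-\tfrac18(x-1)^3+O\big((x-1)^4\big).$$

For $tp\ge1$, taking $x=z/(tp)$ and using (3) gives $E[a^2|\theta^{(1)}]=\frac{1-p}4+O(\frac1{1+tp})$. The same estimate is trivial for $tp<1$. Therefore

$$Eh^2=2E\operatorname{Var}(a|Z^t)=\tfrac12E(1-p)+O(\beta(t))-2E\big[(E[a|Z^t])^2\big],$$

which proves (5).

Under $w_J$ we have $E[tp-z|Z^t]=(t-kz)/(2t+k)$. We also have $2\sqrt z\,a=tp-z-a^2$. Hence

$$(E[a|Z^t])^2\le C\,\frac{1+E[a^4|Z^t]}{1+z}+C\,\frac{k^2z}{t^2},$$

where the case $z=0$ follows directly from Jensen's inequality. By the comparison with $s=t$, and because $Ez=t/k$, the right side has expectation $O(\beta(t)+k/t)$. Lemma 1 now gives (6). ∎

The converse rests on the next lemma. It shows that, given both sources, the expected hidden frequency of a letter is close to their midpoint. The passage from the simplex to the sphere is classical [14], and kernels of this kind occur in the theory of Bernstein–Durrmeyer operators [15].

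**Lemma 3.** Let $\eta\triangleq E[z|\theta^{(1)},\theta^{(2)}]-\frac t2(p+p')$. For Jeffreys' prior and $t\ge2k$,

$$E\big[\eta^4+(kp')^4\,\big|\,\theta^{(1)}\big]\le C(1+kp)^4 .$$

*Proof.* Let $(z_l)$ be the vector of letter counts of $Z^t$, and put $x_l=(\theta^{(1)}_l\theta^{(2)}_l)^{1/2}$. Recall that $z!\,\Gamma(z+\frac12)=\sqrt\pi\,4^{-z}(2z)!$. By Bayes' rule, the joint density of $(\theta^{(1)},\theta^{(2)},(z_l))$ with respect to $w_J\otimes w_J$ and counting measure is therefore proportional to $\prod_lx_l^{2z_l}/(2z_l)!$.

By the multinomial theorem,

$$(2t)!\sum_{z_1+\dots+z_k=t}\ \prod_l\frac{x_l^{2z_l}}{(2z_l)!}=2^{-k}\sum_{\epsilon\in\{\pm1\}^k}\Big(\sum_l\epsilon_lx_l\Big)^{2t}. \tag{7}$$

So we may realize $\theta^{(1)}_l=u_l^2$ and $\theta^{(2)}_l=v_l^2$, where the pair of unit vectors $(u,v)$ has density proportional to $\langle u,v\rangle^{2t}$. Applying $\frac12x_i\,\partial/\partial x_i$ to (7) and dividing by (7) gives

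$$E[z|\theta^{(1)},\theta^{(2)}]=t\,E\Big[\frac{u_iv_i}{\langle u,v\rangle}\,\Big|\,\theta^{(1)},\theta^{(2)}\Big]. \tag{8}$$

Given $u$, let $G$ be a standard Gaussian vector in $u^\perp$, and let $S\sim\chi^2_{2t+1}$ be independent of $G$. With a uniformly random sign, the vector $\pm(\sqrt S\,u+G)$ has density proportional to $\langle u,y\rangle^{2t}e^{-|y|^2/2}$ at $y\in\mathbb R^k$. Its direction therefore has the conditional law of $v$. The sign affects neither $\theta^{(2)}$ nor the ratio in (8), so we may take

$$v=\frac{u+\gamma}{\sqrt{1+|\gamma|^2}},\qquad\gamma=\frac G{\sqrt S}.$$

Substitution gives

$$\Big|\frac{u_iv_i}{\langle u,v\rangle}-\frac{u_i^2+v_i^2}2\Big|=\frac{\big||\gamma|^2v_i^2-\gamma_i^2\big|}2\le|\gamma|^2p+\gamma_i^2,\qquad p'\le2p+2\gamma_i^2 .$$

Since $t\ge4$, we have $ES^{-4}\le Ct^{-4}$. Hence $E[|\gamma|^8|u]\le C(k/t)^4$ and $E[\gamma_i^8|u]\le Ct^{-4}$. The claim follows from (8) and Jensen's inequality. ∎

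## V. Average Maximin Redundancy

### A. Memoryless Sources

Our first result replaces the $o(1)$ term of [1] by a bound that is valid at finite lengths and uniform in the alphabet size.

**Theorem 1.** Let the family consist of all memoryless sources on $k$ letters, so that $d=k-1$. Put $\alpha=\min\{1,n/m^\star\}$. For every $n\ge1$ and all $m,t$ with $m^\star\ge k$, the following hold.

(a) For Jeffreys' prior,
$$|R_J-\widehat R|\le C\alpha k\sqrt{k/m^\star}.$$

(b) For every $w\in\mathcal W_K$, we have $R_w\le\widehat R+CK\alpha k\sqrt{k/m^\star}$.

(c) For every prior, $R_w\le\widehat R+C\alpha k$. Consequently $|\underline R-\widehat R|\le C\alpha k$.

The order of the error in (a) cannot be improved:

(d) For all $n\ge1$ and $m\ge k$,
$$\lim_{t\to\infty}(\widehat R-R_J)\ge c\min\{1,n/m\}\,k\sqrt{k/m}.$$

*Proof.* By the chain rule, $R_w=\sum_{j=0}^{n-1}r_j$, where $r_j=I(X_{j+1};\theta^{(1)}|X^j,Y^m)$. Fix $j$, and let a bar denote conditional expectation given $(X^j,Y^m)$. For any positive probability vector $q$ computed from $(X^j,Y^m)$,

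$$r_j=ED(\theta^{(1)}\|q)-ED(\bar\theta^{(1)}\|q). \tag{9}$$

Write $N=j+m^\star$. Comparing sums with integrals gives

$$\sum_{j<n}\frac{k-1}{2N}=\widehat R+O\Big(\frac{\alpha k}{m^\star}\Big),\qquad\sum_{j<n}\frac1N\Big(\frac{m^\star}N\Big)^{1/4}\le C\alpha . \tag{10}$$

*Step 1: the code.* Let $x$ and $y$ count the letter $i$ in $X^j$ and $Y^m$. Put

$$\xi=\frac{m^\star}m,\qquad W=x+\xi y+\frac12,\qquad q_i=\frac W{N+k/2}.$$

This is the rule of [11] with weight $\xi$. Let $L(\nu,W)=\nu\ln(\nu/W)-\nu+W$. We suppress the index $i$ in sums over letters. Since $\sum_i(W-Np)=k/2$,

$$D(\theta^{(1)}\|q)=\frac1N\sum_iL(Np,W)+\Big[\ln\Big(1+\frac k{2N}\Big)-\frac k{2N}\Big]. \tag{11}$$

The bracket lies between $-k^2/N^2$ and $0$. Define

$$\kappa=\frac{j+\xi m^\star}N,\qquad b=\frac{2m^\star}{\sqrt{Nt}},\qquad\varepsilon=\sqrt{\beta(N)\beta(m^\star)} .$$

The definition of $m^\star$ gives $\kappa+b^2/2=1$ and $b^2\le2m^\star/N$. Lemma 4(i) (appendix) states that, for every prior,

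$$EL(Np,W)=\frac\kappa2E(1-p)+\frac{b^2}2Eh^2+O(\varepsilon). \tag{12}$$

Moreover, $b^2\beta(t)\le2(m^\star/N)\beta(m^\star)\le2\beta(N)\le2\varepsilon$. Combining (5), (9), (11) and (12), and using $\sum_i(1-p)=k-1$, we obtain

$$r_j\le\frac{k-1}{2N}+\frac CN\sum_i\varepsilon . \tag{13}$$

*Step 2: part (b).* Put $\delta_j=\sqrt{k/m^\star}\,(m^\star/N)^{1/4}$. For $w\in\mathcal W_K$, Lemma 1 gives $\varepsilon\le2K\delta_j$. Summing (13) by means of (10) proves (b), and with it the upper bound in (a).

*Step 3: the converse in (a).* Let $w=w_J$. Use (6) in place of (5), and note that $b^2\sqrt{k/t}\le2\delta_j$ and $k/N\le\delta_j$. Then (11) and (12) give the two-sided estimate

$$ED(\theta^{(1)}\|q)=\frac{k-1}{2N}+O\Big(\frac{k\delta_j}N\Big). \tag{14}$$

It remains to bound the last term in (9). Given $(X^j,Y^m,Z^t)$, each parameter vector has a Dirichlet posterior. Averaging the posterior means over $Z^t$ gives

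$$\Big(j+t+\frac k2\Big)\bar p=x+\bar z+\frac12,\qquad\Big(m+t+\frac k2\Big)\bar p'=y+\bar z+\frac12 .$$

By (2), $\bar z=\frac t2(\bar p+\bar p')+\bar\eta$. Add $\xi$ times the second equation to the first. Since $\xi(m+t)=(1+\xi)t/2$ and $(1-\xi)t/2=m^\star$, the result is

$$\Big(N+\frac k2\Big)(\bar p-q_i)=\bar\zeta,\qquad\zeta\triangleq(1+\xi)\eta+\frac\xi2(1-kp').$$

Bound the relative entropy by the $\chi^2$ divergence, and then apply Jensen's inequality and Lemma 4(ii):

$$ED(\bar\theta^{(1)}\|q)\le\frac1N\sum_iE\frac{\zeta^2}W\le\frac1N\sum_i\Big(E\frac{\zeta^4}{1+Np}+C\varepsilon\Big).$$

By Lemmas 3 and 1, and because $Ep^3\le15/k^3$,

$$E\frac{\zeta^4}{1+Np}\le C\beta(N)+\frac{Ck^4Ep^3}N\le C\delta_j .$$

Together with (9) and (14), this gives $r_j=\frac{k-1}{2N}+O(k\delta_j/N)$. Summing over $j$ proves (a).

*Step 4: part (c).* For $j<m^\star$, use (13) with $\varepsilon\le1$. These indices contribute a total error of $O(\alpha k)$.

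Indices $j\ge m^\star$ occur only when $\alpha=1$. For them, discard $Y^m$ and take $q_i=(x+\frac12)/(j+\frac k2)$. The analogue of (11) and Lemma 4(iii) give

$$r_j\le\frac{k-1}{2j}+C\sum_iE\min\Big\{p,\frac1{j^2p}\Big\}.$$

Now $\sum_{j\ge1}\min\{p,1/(j^2p)\}\le3$ and $\sum_{j\ge m^\star}(1/j-1/N)\le2$. This proves the bound on $R_w$. The lower bound on $\underline R$ follows from (a).

*Step 5: part (d).* By (4) with $s=0$, $\theta^{(2)}-\theta^{(1)}\to0$ in probability as $t\to\infty$. The law of $(X^n,Y^m)$ therefore converges to that of $(X^n,V^m)$, and

$$R_J\to\rho(n,m)=\sum_{s=m}^{m+n-1}\rho(1,s).$$

Let $\psi$ be the digamma function, and put $\omega(x)=x(\ln x-\psi(x))-\frac12$. Binet's formula gives $\omega(x)=\int_0^\infty f(u/x)e^{-u}du$, where $f(u)=\frac12\coth\frac u2-\frac1u$ is positive and increasing. Hence $\omega$ is positive and decreasing.

Given $V^s$, the posterior is Dirichlet with parameters $A_i$, equal to the counts plus $\frac12$. Their sum is $A=s+k/2$. The posterior mean of $\theta_i\ln\theta_i$ is $\frac{A_i}A[\psi(A_i+1)-\psi(A+1)]$. It follows that

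$$\rho(1,s)=\frac1AE\Big[\frac{k-1}2-\sum_i\omega(A_i)+\omega(A)\Big]\le\frac{k-1}A\Big[\frac12-\omega\big(\tfrac12\big)P_s\Big].$$

Here we used $\omega(A)\le\omega(A_1)$, and $P_s=\prod_{l=0}^{s-1}(1-\frac1{k+2l})$ is the probability that a given letter is absent from $V^s$.

Apply $(1-u)^2\ge1-2u$ to the factors with $l\ge1$. The product telescopes, so $P_s^2\ge\frac k{4(k+2s-2)}\ge\frac k{12s}$ for $s\ge k$. Thus

$$\rho(1,s)\le\frac{k-1}{2(s+1)}-c\Big(\frac ks\Big)^{3/2},$$

and summing over $s$ proves (d). ∎

Since $\widehat R\ge c\alpha k$, part (a) gives

$$R_J=\Big(1+O\big(\sqrt{k/m^\star}\big)\Big)\widehat R\qquad\text{for every }n\ge1 . \tag{15}$$

So (1) has vanishing relative error when $k=o(m^\star)$, even for a single letter. It has vanishing additive error when $k^3=o(m^\star)$. Part (d), with $n=m$ and $t$ large, shows that neither condition can be weakened in general.

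### B. Regular Parametric Sources

We now allow memory and maximize over all priors, including discrete priors and priors that depend on $n,m,t$. The lower bound below, in the case of Jeffreys' prior, is the assertion of [1]. We prove it so that the result does not rest on a Gaussian approximation. The new part is the upper bound.

**Theorem 2.** Under Assumption 1 (appendix), as $n,m,t\to\infty$ at arbitrary relative rates,

$$\underline R=\widehat R+o(1).$$

One code, which does not depend on the prior, has average redundancy at most $\widehat R+o(1)$ uniformly over all priors. Every fixed prior with a bounded density, in particular Jeffreys' prior, has $R_w=\widehat R+o(1)$.

*Proof.* Let $\hat\theta_X,\hat\theta_Y,\hat\theta_Z$ be the estimates of Assumption 1 computed from the three strings. Write $\|u\|_\phi^2=u^T\mathcal I(\phi)u$, and let $\varphi_{\phi,\sigma}$ be the density of $\mathcal N(0,\sigma^2\mathcal I(\phi)^{-1})$.

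*Step 1: moments.* All estimates in this step are uniform in $w$. By Assumption 1, an estimate from $s$ letters has bias $o(s^{-1/2})$, and $E\|\hat\theta-\theta\|_\theta^2=(d+o(1))/s$. By symmetry, $\sqrt t(\theta^{(2)}-\theta^{(1)})$ has bounded moments.

The two parameters and the three estimates thus differ by $o(1)$ in probability. Since $\mathcal I$ is uniformly continuous and the normalized errors have bounded fourth moments, any of these five points may serve as $\phi$ below. We omit it from the notation.

The parameters are i.i.d. given $Z^t$. Taking $\phi=\hat\theta_Z$, we get

$$E\|\theta^{(2)}-\theta^{(1)}\|^2\le2E\|\theta^{(1)}-\hat\theta_Z\|^2=\frac{2d+o(1)}t .$$

Given both parameters, the errors of $\hat\theta_X$ and $\hat\theta_Y$ are independent, and the bias bound makes all cross terms negligible. Hence $E\|\hat\theta_Y-\theta^{(1)}\|^2\le(d+o(1))/m^\star$. Put $\sigma^2=1/n+1/m^\star$ and $\tilde\theta=(n\hat\theta_X+m^\star\hat\theta_Y)/(n+m^\star)$. In the same way,

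$$E\|\hat\theta_X-\hat\theta_Y\|^2\le(d+o(1))\sigma^2,\qquad E\|\tilde\theta-\theta^{(1)}\|^2\le\frac{d+o(1)}{n+m^\star}. \tag{16}$$

*Step 2: the code.* With $\phi=\hat\theta(y^m)$, put

$$Q(x^n|y^m)=\varphi_{\phi,\sigma}\big(\hat\theta(x^n)-\phi\big)\int_{\Theta'}\mu_\theta(x^n)\,d\theta .$$

Substituting $\theta=\phi+\sigma u$, we find that its total mass is

$$\int\mathbf 1\{\theta\in\Theta'\}\,E_\theta\,\varphi_{\phi,1}\Big(u+\frac{\hat\theta_X-\theta}\sigma\Big)du .$$

We claim that this is at most $1+o(1)$, uniformly in $\phi$. By compactness it suffices to consider sequences with $\phi\to\phi_0$ and $1/(n\sigma^2)\to\lambda\in[0,1]$. The moment bounds dominate the integrand by a multiple of $(1+|u|)^{-d-1}$. Its limit superior is at most $E\varphi_{\phi_0,1}(u+\sqrt\lambda\,G)$, with $G\sim\mathcal N(0,\mathcal I(\phi_0)^{-1})$. This function integrates to one, so the reverse Fatou lemma proves the claim.

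After division by $1+o(1)$, $Q$ is therefore a code. By Assumption 1(2) with $v\equiv1$ and by (16), its average redundancy is at most

$$\frac d2\ln\frac n{2\pi e}+\frac12E\ln\frac{|\mathcal I(\theta^{(1)})|}{|\mathcal I(\hat\theta_Y)|}+\frac d2\ln(2\pi\sigma^2)+\frac d2+o(1)=\widehat R+o(1).$$

*Step 3: the converse.* Fix $w$ with a bounded density. Let $\mathcal H$ denote differential entropy, and put $J=\frac d2\ln(2\pi e)-\frac12E\ln|\mathcal I(\theta^{(1)})|$. Bounding entropy by a Gaussian cross-entropy and using (16), we get

$$\mathcal H(\theta^{(1)}|X^n,Y^m)\le J-\tfrac d2\ln(n+m^\star)+o(1).$$

It therefore suffices to prove that

$$\mathcal H(\theta^{(1)}|Y^m)\ge J-\tfrac d2\ln m^\star-o(1). \tag{17}$$

There are positive continuous densities $v$ on $\Theta'$ with $D(w\|v)$ arbitrarily small. Averaging Assumption 1(2) over $w$ for such $v$ gives

$$\mathcal H(\theta^{(1)}|V^s)=\mathcal H(\theta^{(1)})-\rho(s)\ge J-\tfrac d2\ln s-o(1). \tag{18}$$

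By (18) and Step 1, the expected relative entropy between the posterior given $V^s$ and $\mathcal N(\hat\theta,(s\mathcal I(\hat\theta))^{-1})$ tends to zero. This route to posterior normality goes back to [4].

Pass to a subsequence on which $t/m\to\lambda\in[0,\infty]$. If $\lambda=\infty$, then $m^\star\sim m$. In that case (17) follows from (18) and $I(\theta^{(1)};Y^m)\le I(\theta^{(2)};Y^m)=\rho(m)$.

Suppose that $\lambda<\infty$. With $B=\mathcal I(\hat\theta_Y)^{1/2}$, put

$$G_1=\sqrt tB(\theta^{(1)}-\hat\theta_Z),\quad G_2=\sqrt tB(\hat\theta_Z-\theta^{(2)}),\quad G_3=\sqrt mB(\theta^{(2)}-\hat\theta_Y).$$

Consider the law of $G_1$ given $(Z^t,\theta^{(2)},Y^m)$, that of $G_2$ given $(\theta^{(2)},Y^m)$, and that of $G_3$ given $Y^m$. Each converges weakly, in probability, to the standard Gaussian law. For $G_1$ and $G_3$ this is posterior normality, and for $G_2$ it is Assumption 1(1). Successive conditioning in the characteristic function shows that, given $Y^m$, the three vectors are asymptotically independent standard Gaussians.

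Let $G'=G_2+\sqrt{t/m}\,G_3$. Given $Y^m$, the vector $G'$ is a function of $Z^t$, and $G_1+G'$ is a function of $\theta^{(1)}$. Mutual information is nonnegative and weakly lower semicontinuous, so

$$I(\theta^{(1)};Z^t|Y^m)\ge I(G_1+G';G'|Y^m)\ge\frac d2\ln(2+\lambda)-o(1)=\frac d2\ln\frac t{m^\star}-o(1).$$

Finally, $\mathcal H(\theta^{(1)}|Y^m)=\mathcal H(\theta^{(1)}|Z^t)+I(\theta^{(1)};Z^t|Y^m)$ by (2). Applying (18) with $s=t$ proves (17). ∎

### C. Arbitrary Stationary Sources

Without regularity there may be no dimension $d$. Correlated side information can still be compared with side information from the source itself. Put

$$\ell=\min\{m,t\},\qquad s=\lfloor\ell/2\rfloor,\qquad\mathcal E=I(Z^s;Z_{s+1}^t|\theta^{(1)}).$$

Note that $m^\star\le\ell\le3m^\star$. The term $\mathcal E$ is zero for memoryless sources, and at most $r\ln k$ for Markov sources of order $r$.

**Theorem 3.** For every family of stationary sources on a finite alphabet, every prior, and all $n,m,t\ge1$,

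$$-\rho(\ell,\ell)\le R_w-\rho(n,\ell)\le\rho(\ell,\ell)+2[\rho(\ell)-\rho(s)]+2\mathcal E. \tag{19}$$

If $n\ge\ell$, then also

$$\tfrac12\rho(n,\ell)\le R_w\le3\rho(n,s)+\mathcal E. \tag{20}$$

*Proof.* Write $X=X^n$, $Y=Y^m$ and $Z^t=(A,B)$, where $A$ consists of the first $s$ letters.

*Upper bounds.* Since $H(X|Y)\le H(X|A)+I(X;A|Y)$, we have $R_w\le\rho(n,s)+I(X;A|Y)$. By (2) and symmetry,

$$I(X;A|Y)\le I(\theta^{(2)};A|Y)+I(X;A|\theta^{(2)})=\rho(s,m)+I(X;A|\theta^{(2)}).$$

Because $X$ is independent of $\theta^{(2)}$ given $Z^t$,

$$I(X;A|\theta^{(2)})\le I(A;B|\theta^{(2)})+I(X;A|B,\theta^{(2)})\le\mathcal E+H(X|B)-H(X|Z^t).$$

By stationarity, these inequalities combine to give

$$R_w\le\rho(n,s)+\rho(s,m)+[\rho(n,t-s)-\rho(n,t)]+\mathcal E. \tag{21}$$

If $n\ge\ell$, each of the first three terms is at most $\rho(n,s)$. This is the upper bound in (20).

For (19), we have $\rho(s,m)\le\rho(\ell,\ell)$ and

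$$\rho(n,s)-\rho(n,\ell)=I(X;V_{s+1}^\ell|V^s)\le\rho(\ell)-\rho(s).$$

Let $B'$ be the first $s$ letters of $B$. The bracket in (21) equals $I(X;A|B)$, and

$$I(X;A|B)\le H(A|B')-H(A|B,\theta^{(1)})\le I(\theta^{(1)};A|B')+\mathcal E=\rho(2s)-\rho(s)+\mathcal E .$$

Since $2s\le\ell$, the upper bound in (19) follows.

*Lower bounds.* Data processing gives $R_w\ge\rho(n,t)$, which settles the case $\ell=t$. So let $\ell=m$. If $n<m$, then $\rho(n,m)\le\rho(m,m)$ and the lower bound in (19) is trivial. Assume that $n\ge m$.

We have $I(X;Y)\le\rho(m)$, and $I(X;V^m)=\rho(n)-\rho(n,m)=\rho(m)-\rho(m,n)$. Therefore

$$R_w\ge\rho(n)-\rho(m)=\rho(n,m)-\rho(m,n)\ge\rho(n,m)-\rho(m,m).$$

For (20), note that

$$\rho(n,m)\le R_w+I(X;Y|V^m)\le R_w+I(\theta^{(2)};Y|V^m).$$

By symmetry the last term equals $I(\theta^{(1)};X^m|Y^m)$, which is at most $R_w$. ∎

The shape of (1) thus persists for memoryless sources whenever the ordinary redundancy grows logarithmically, whether or not the family is smooth.

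**Corollary 1.** Consider any family of memoryless sources and any prior. Suppose that, for some $\lambda,M\ge0$, $|\rho(j)-\lambda\ln(1+j)|\le M$ for all $j\ge0$. Then, for all $n,m,t\ge1$,

$$\big|R_w-\lambda\ln(1+n/m^\star)\big|\le C(\lambda+M).$$

*Proof.* Here $\mathcal E=0$ and $\rho(n,\ell)=\rho(n+\ell)-\rho(\ell)$. Apply (19), and use $m^\star\le1+\ell\le6m^\star$. ∎

## VI. Side Information Gain

Let $H^n(\theta)$ be the entropy of $n$ letters from $\mu_\theta$, and take Jeffreys' prior. The side information gain of [1] and its approximation by (1) are

$$g^{n,m,t}(\theta)=\frac{H^n(\theta)+\rho(n)}{H^n(\theta)+R_J},\qquad\widehat g^{\,n,m,t}(\theta)=\frac{H^n(\theta)+\rho(n)}{H^n(\theta)+\widehat R}.$$

The gain matters most for short packets of low entropy. Theorem 1 controls the approximation there as well.

**Corollary 2.** For the family of all memoryless sources on $k\le m^\star$ letters, every $n\ge1$ and every $\theta$,

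$$\Big|\frac{\widehat g^{\,n,m,t}(\theta)}{g^{n,m,t}(\theta)}-1\Big|\le C\sqrt{\frac k{m^\star}} .$$

*Proof.* The left side equals $|R_J-\widehat R|/(H^n(\theta)+\widehat R)$. Apply (15). ∎

## VII. Conclusion

For memoryless sources with Jeffreys' prior and $k\le m^\star$, we bounded the error of the Beirami–Fekri formula at every packet length, with an order that is attained as $t\to\infty$. For compact, uniformly regular families, we showed that the formula is asymptotically the maximum over all priors. For arbitrary stationary sources, we reduced the problem to that of identical sources, up to a term that does not depend on the packet length.

Two questions are not settled here. First, on the whole simplex with unrestricted priors, Theorem 1(c) determines the maximin redundancy only to within $O(k\min\{1,n/m^\star\})$. We do not know whether priors concentrated near the boundary can exceed (1) by that order. Second, the constant-factor comparison (20) is proved only for $n\ge\min\{m,t\}$.

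## Appendix

**Assumption 1 (used only in Theorem 2).** The set $\Theta\subset\mathbb R^d$ is compact and has positive volume. It lies in the interior of a compact set $\Theta'$ on which the sources are defined. The Fisher information rate $\mathcal I$ is continuous and positive definite on a compact set $\Theta''\supset\Theta'$. In addition:

1. There are estimators $\hat\theta:\mathcal X^s\to\Theta''$ with the following properties. Under $\mu_\theta$, each moment of $\sqrt s(\hat\theta-\theta)$ is bounded uniformly in $s$ and $\theta\in\Theta'$. Whenever $\theta_s\to\theta$ in $\Theta'$, the law of $\sqrt s(\hat\theta-\theta_s)$ under $\mu_{\theta_s}$ converges to $\mathcal N(0,\mathcal I(\theta)^{-1})$.

2. For every positive continuous function $v$ on $\Theta'$, uniformly in $\theta\in\Theta$,
$$E_\theta\ln\frac{\mu_\theta(V^s)}{\int_{\Theta'}\mu_\phi(V^s)v(\phi)\,d\phi}\le\frac d2\ln\frac s{2\pi e}+\ln\frac{|\mathcal I(\theta)|^{1/2}}{v(\theta)}+o(1).$$

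Both conditions concern a single source. They are uniform forms of the central limit theorem and of the Clarke–Barron expansion, on which [1] also relies. See [4]–[6] for such expansions for memoryless and Markov sources.

**Lemma 4.** In the notation of the proof of Theorem 1, the following hold for every prior.

(i) Equation (12) holds.

(ii) For every function $\zeta$ of $(\theta^{(1)},\theta^{(2)})$, we have $E[\zeta^2/W]\le E[\zeta^4/(1+Np)]+C\varepsilon$.

(iii) For $j\ge1$, we have $E[L(jp,x+\frac12)\,|\,\theta^{(1)}]\le\frac{1-p}2+C\min\{jp,1/(jp)\}$.

*Proof.* We begin with two deterministic inequalities. For $\nu\ge0$ and $W\ge\frac12$, put $g=\sqrt{1+\nu}$ and $\Delta=W-\nu$. Then

$$\Big|L(\nu,W)-\frac{\Delta^2}{2g^2}+\frac{\Delta^3}{3g^4}\Big|\le C\,\frac{1+(\Delta/g)^6}{g^2},\qquad\frac1W\le C\,\frac{1+(\Delta/g)^2}{g^2}. \tag{22}$$

To check them, distinguish three cases.

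- If $\nu\le1$, use $0\le L\le C(1+|\Delta|)$ and $1/W\le2$.
- If $\nu>1$ and $W\ge\nu/2$, then $1/W\le4/g^2$. Taylor's formula gives $L=\frac{\Delta^2}{2\nu}-\frac{\Delta^3}{3\nu^2}+O(\Delta^4/\nu^3)$. Replacing $\nu$ by $g^2$ in the first two terms costs $O(\Delta^2/g^4+|\Delta|^3/g^6)$.
- If $\nu>1$ and $W<\nu/2$, then $g^2/4\le|\Delta|\le g^2$. The right sides in (22) are thus at least constant multiples of $g^4$ and $1$, while $0\le L\le\nu\ln(2\nu)$ and $1/W\le2$.

Now take $\nu=Np$, and put $\tau=m^\star/t\le\frac12$. Let $E'$ denote expectation given $(\theta^{(1)},\theta^{(2)})$. We write $\Pi$ for any function of the two parameters that is bounded in absolute value by $C(1+|h|)^C$. The Cauchy–Schwarz inequality and (4) give

$$E\frac{|\Pi|}{g^2}\le\beta(N)^{1/2}\Big(E\frac{\Pi^2}{1+m^\star p}\Big)^{1/2}\le C\varepsilon . \tag{23}$$

Write $\Delta=U+M$, where $U=(x-jp)+\xi(y-mp')$, so that $E'U=0$. Since $0\le g-\sqrt\nu\le1/g$,

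$$M=m^\star(p'-p)+\tfrac12=b\sqrt\nu\,h+\tau h^2+\tfrac12=bgh+\tau h^2+\tfrac12+\Pi/g .$$

The conditional variance is

$$E'U^2=\kappa\nu(1-p)+\xi m^\star(p'-p)(1-p-p')=\kappa(1-p)g^2+\xi(1-p-p')\,bgh+\Pi .$$

We also have $m^\star p'\le\Pi g^2$. Hence (3) gives $|E'U^3|\le\Pi g^2$, and $E'|\Delta|^r\le\Pi g^r$ for $r\le6$.

The second inequality in (22) now gives $E'[1/W]\le\Pi/g^2$. Part (ii) follows from $\zeta^2\Pi\le\zeta^4+\Pi^2$ and (23).

For (i), insert $E'\Delta^2=E'U^2+M^2$ and $E'\Delta^3=E'U^3+3ME'U^2+M^3$ into (22). Collecting powers of $1/g$, we find

$$E'L=\frac\kappa2(1-p)+\frac{b^2h^2}2+\frac{bh}gF+\frac\Pi{g^2}, \tag{24}$$

where

$$F=\tau h^2+\frac12+\frac\xi2(1-p-p')-\kappa\Big(1-\frac{p+p'}2\Big)-\frac{b^2h^2}3 .$$

The expansion itself produces $\kappa(1-p)$ in $F$, and we have replaced $p$ there by $(p+p')/2$. This changes only the remainder in (24). Indeed, $|p'-p|\le\min\{1,2|h|/\sqrt t\}$ and $bg\le\sqrt2+2m^\star/\sqrt t$, so that $bg|p'-p|\le\sqrt2+2|h|$.

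It remains to bound the expectation of $bhF/g$. Exchanging the two sources fixes $F$ and changes the sign of $h$. Put $g'=\sqrt{1+Np'}$. Then $|g-g'|\le\sqrt{N/t}\,|h|$, and $b\sqrt{N/t}=2\tau\le1$. By symmetry,

$$\Big|E\frac{bhF}g\Big|=\frac12\Big|E\Big[bhF\Big(\frac1g-\frac1{g'}\Big)\Big]\Big|\le\frac12E\frac{h^2|F|}{gg'}\le\frac12E\frac{h^2|F|}{g^2}.$$

The last step uses $2/(gg')\le g^{-2}+g'^{-2}$ and symmetry again. Now (23) and (24) prove (i).

For (iii), take $\nu=jp$ and $W=x+\frac12$. Then (22) and (3) give $E[L|\theta^{(1)}]=\frac{1-p}2+O(\frac1{1+\nu})$, which suffices for $\nu\ge\frac12$. For $\nu<\frac12$ we have $\nu\ln(\nu/W)\le0$, so $E[L|\theta^{(1)}]\le\frac12\le\frac{1-p}2+\nu$. ∎
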